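# Recovering the Real Majority in Virtual Democracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual democracy aggregates predictions of voters' rankings in place of the rankings themselves. Kahng et al. (2019) showed that Mallows prediction errors can overturn a clear pairwise majority, however large the electorate. We ask whether the true majority is destroyed by these errors or only hidden, and prove that it is only hidden. Let $\lambda=1/\ln(1/\phi)$ be the scale of the noise. As $\lambda\to\infty$, with enough alternatives, the optimal probability of misjudging a majority of margin $\epsilon$ among $n$ voters is asymptotically
$$\Phi\Big(-\epsilon\sqrt{n/(3\lambda^2\ln\lambda)}\Big),$$
and it is attained by a weighted majority vote. On $m\ge\lambda^2$ alternatives, $\Theta(\lambda^2\log\lambda\log m)$ voters are necessary and sufficient to recover a majority ranking with constant margins. Under Thurstone or Plackett–Luce errors of the same scale, a single majority requires exponentially many voters in $\lambda$.

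## 1 Introduction

A group that faces the same kind of decision every day may prefer not to vote every day. In *virtual democracy* (Noothigattu et al., 2018), it learns a model of each member and lets the models vote. The outcome is meant to stand in for the election that the members would have held.

Kahng et al. (2019) gave this goal a statistical formulation. Each voter has an arbitrary true ranking, and her predicted ranking is drawn from a Mallows distribution centered at it. They proved that Borda count preserves sufficiently large score gaps. They also constructed profiles with an acyclic majority relation and linear margins on which every *pairwise-majority consistent* (PMC) rule is very likely to change its output. This family includes the Kemeny, Copeland, Schulze and ranked pairs rules.

Their negative result assumes that the rule applied to the virtual voters is the rule that the real voters endorse. A designer is under no such obligation. If the voters believe in majority rule, then any computation that finds their majority will serve. This leads to our question:

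> *Can the majority of the real voters be recovered from the virtual ones by any method, and if so, how many voters does it take?*

### 1.1 Our Approach and Results

Write the Mallows parameter as $\phi=e^{-1/\lambda}$, so that a prediction moves each alternative by about $\lambda$ positions. At a fixed pairwise accuracy, $\lambda$ is asymptotically proportional to the parameter $\kappa$ of Kahng et al. We assume that $\phi$ is known. The true rankings may all be different.

We first show that, at every noise level, all true margins have unbiased estimators whose range is independent of the number $m$ of alternatives (Theorem 4.1). Thus $O_\phi(\epsilon^{-2}\log m)$ voters suffice to recover all majorities of margin $\epsilon$, including those in the counterexample of Kahng et al.

Our main result determines the dependence on the noise, including the constant. For a single pair, the critical number of voters is $3\lambda^2\ln\lambda$ (Theorems 4.2 and 5.1). For the entire majority ranking, which is the output of every PMC rule, it is of order $\lambda^2\log\lambda\log m$ (Theorems 4.2 and 5.2).

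The reason is as follows. To first order, Mallows noise adds independent logistic errors of scale $\lambda$ to the positions. Such a blur almost erases the order of two nearby alternatives. But Mallows noise also has a sharp edge. Given that two alternatives are adjacent in the prediction, their true order is more likely than the reverse by a factor of exactly $1/\phi$, whatever their true distance. Our estimator isolates this edge by discarding all frequencies below $(\ln\lambda)/2\pi$, with distances measured in units of $\lambda$. Conversely, a vanishing fraction of the voters can cancel the edge at essentially all lower frequencies.

The edge is essential. We prove that smooth random utility models require $e^{\Omega(\lambda)}$ voters (Theorem 6.1), although one of them has the same pairwise accuracies as the Mallows model up to $O(1/\lambda)$.

### 1.2 Related Work

When all voters share one true ranking, PMC rules recover it from logarithmically many votes (Caragiannis, Procaccia, and Shah, 2016). Specifically, $O(\lambda^2\log m)$ votes suffice for $\lambda\ge1$; see Mao and Wu (2022, Section 1.3). Our bound for arbitrary electorates is only a factor of $\log\lambda$ larger. Independent perturbations of arbitrary profiles also appear in smoothed social choice (Xia, 2020; Flanigan, Halpern, and Psomas, 2023), which studies whether the perturbed election satisfies axioms.

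The closest statistical work concerns mixtures of Mallows models. Zagier (1992) proved that the Mallows kernel is invertible, so unbiased estimators exist, but the direct quantitative consequences are exponential in $m$ (Liu and Moitra, 2018). The efficient algorithms of Liu and Moitra and of Mao and Wu need a bounded number $k$ of distinct true rankings. Moreover, Mao and Wu show that learning those rankings takes order $\lambda^{2\lfloor\log_2k\rfloor+2}$ samples in the high-noise regime. For the majority, we obtain the exponent 2 with no bound on $k$.

Our analysis uses the two-sided infinite Mallows permutation of Gnedin and Olshanski (2012) and its randomly shifted version, the Mallows product measure of Bufetov and Chen (2024). Bufetov and Chen give product formulas for consecutive alternatives and for alternatives in reversed order. We also need distant alternatives in their true order, and treat them with a Markov chain that appears in Borodin and Bufetov (2024).

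Frequency cutoffs are standard in deconvolution (Fan, 1991). Appendix B borrows the notion of a post from random graph orders (Alon et al., 1994), and Appendix D uses divided differences in the manner of dual polynomials (Špalek, 2008).

## 2 Preliminaries

There are $m$ alternatives and $n$ voters. The position of alternative $x$ in ranking $\sigma$ is $\sigma^{-1}(x)$, with 1 the highest. The *margin* of $x$ over $y$ in a profile $\boldsymbol\sigma$ is
$$M_{xy}(\boldsymbol\sigma)\triangleq\frac1n\sum_{v=1}^n\operatorname{sgn}\big(\sigma_v^{-1}(y)-\sigma_v^{-1}(x)\big).$$
A profile is *$\epsilon$-decisive* if there is a ranking in which every alternative has margin at least $\epsilon$ over every lower one. By definition, every PMC rule returns this *majority ranking*. We write $\Phi$ for the standard normal distribution function.

### 2.1 Decoders

A *decoder* is a possibly randomized procedure that sees the predicted profile $\boldsymbol\sigma$ and makes a guess about the true profile $\boldsymbol\sigma^\star$. For a fixed pair $x,y$, let
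$$\operatorname{err}_\epsilon\triangleq\inf_{\text{decoders}}\ \max_{\boldsymbol\sigma^\star:\ |M_{xy}(\boldsymbol\sigma^\star)|\ge\epsilon}\Pr\big[\text{guess}\ne\operatorname{sgn}M_{xy}(\boldsymbol\sigma^\star)\big].$$

Our lower bounds apply to all decoders, and our upper bounds use *weighted majority decoders*. Such a decoder is given by an antisymmetric $m\times m$ matrix $B$, and guesses the sign of
$$\widehat M_{xy}\triangleq\frac1n\sum_{v=1}^nB\big(\sigma_v^{-1}(x),\sigma_v^{-1}(y)\big).$$

### 2.2 The Mallows Model

The predictions are independent, with $\Pr[\sigma_v\mid\sigma_v^\star]\propto\phi^{d_{\rm KT}(\sigma_v,\sigma_v^\star)}$, where $\phi\in(0,1)$ and $d_{\rm KT}$ counts the pairs on which two rankings disagree. Equivalently, the alternative in true position $i$ moves to position $\pi(i)$, where $\pi$ is a *Mallows permutation*: $\Pr[\pi]\propto\phi^{\operatorname{inv}(\pi)}$. Throughout,
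$$\theta\triangleq1/\lambda=\ln(1/\phi).$$

The following standard fact holds because $d_{\rm KT}$ splits into disagreements within blocks and between blocks.

**Lemma 2.1.** *Cut the true ranking into consecutive blocks. The predicted orders within the blocks are independent Mallows rankings. They are independent of the sets of positions that the blocks occupy, and the law of these sets does not depend on the true orders within the blocks.*

For a set $S\subseteq\mathbb Z$ that differs from $\mathbb Z_{\le0}$ in finitely many elements, define its *charge* as $|S\cap\mathbb Z_{>0}|-|\mathbb Z_{\le0}\setminus S|$. Let $\operatorname{inv}(S)$ count the pairs $i<j$ with $i\notin S$ and $j\in S$.

**Lemma 2.2** (Gnedin and Olshanski 2012, Sections 3 and 4). *There is a random bijection $i\mapsto W_i$ of $\mathbb Z$ with the following properties.*

*(a) On each finite interval $I$, the relative order of $(W_i)_{i\in I}$ is a Mallows permutation, independent of the set $\{W_i:i\in I\}$.*

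*(b) The process $(W_i-i)_{i\in\mathbb Z}$ is stationary.*

*(c) The set $S=\{i:W_i\le0\}$ is distributed over the sets of charge zero, with probability proportional to $\phi^{\operatorname{inv}(S)}$. Given $S$, its elements receive their values from right to left. Each takes the $p$-th largest unused nonpositive integer with probability $(1-\phi)\phi^{p-1}$, independently.*

## 3 From Mallows to Logistic Noise

Let $L(s)=1/(1+e^{-s})$, $u=L'=L(1-L)$ and $r=u*u$. We will use
$$r(0)=\int u^2=\frac16,\qquad \widehat u(\xi)=\frac{\pi\xi}{\sinh\pi\xi},$$
and the fact that each derivative of $u$ is $O(u)$.

Consider a random set that contains each $i\in\mathbb Z$ independently with probability $L(-\theta i)$. Let $Q$ be its charge, taken independent of $W$, and put
$$Y_i\triangleq W_i-Q.$$
This is the Mallows product measure. It inherits (a) and (b).

Moving one element of the random set a step to the right multiplies its probability by $\phi$. So, conditioned on charge $c$, the set has the law of $\{i:W_i\le c\}$. Averaging over $c$ and using stationarity gives:

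*(c′) For every $l$, the indicators $\mathbf 1[Y_i\le l]$ are independent, with means $L(\theta(l-i))$. Given these indicators, the values $l,l-1,\dots$ are assigned as in (c).*

Taking $l=i+\lfloor d/2\rfloor$ and a union bound, we get
$$\Pr[W_i>W_{i+d}]=\Pr[Y_i>Y_{i+d}]\le2\phi^{\lfloor d/2\rfloor}\qquad(d\ge1).\tag{1}$$

The next lemma lets us pass between $Y$ and finite rankings. Its first part is the reason that our upper bounds hold for every $m$.

**Lemma 3.1.** *Let $\pi$ be the relative order of $W_1,\dots,W_m$.*

*(i) For every bounded odd $F:\mathbb Z\to\mathbb R$, there is an antisymmetric matrix $B$ with $\|B\|_\infty\le\|F\|_\infty$ such that, for all $i\ne j$,*
$$\mathbb E\,B(\pi(i),\pi(j))=\mathbb E\,F(Y_j-Y_i),\qquad\mathbb E\,B(\pi(i),\pi(j))^2\le\mathbb E\,F(Y_j-Y_i)^2.$$
*Here $\|B\|_\infty$ is the largest absolute entry.*

*(ii) If $d=\min(i,m+1-i)$, then $\Pr[\pi(i)\ne W_i]\le8\phi^{\lfloor d/2\rfloor}/(1-\phi)$.*

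*Proof.* Sort $Y_1,\dots,Y_m$ as $Y_{(1)}<\dots<Y_{(m)}$, and set $B(k,l)=\mathbb E\,F(Y_{(l)}-Y_{(k)})$. By (a), $B(\pi(i),\pi(j))=\mathbb E[F(Y_j-Y_i)\mid\pi]$. This gives (i).

The set $\{h:W_h\le W_i\}$ has charge $W_i$. Hence
$$W_i=i+|\{h>i:W_h<W_i\}|-|\{h<i:W_h>W_i\}|.$$
The same formula, with $h$ restricted to $[m]$, gives $\pi(i)$. Summing (1) over $h\notin[m]$ gives (ii). $\square$

We now describe how two coordinates of $Y$ differ from independent logistic variables. In the next two lemmas $\theta\le1$, all implicit constants are absolute, and
$$s=\theta(k-i),\qquad t=\theta(l-j).$$

**Lemma 3.2.** *For $i<j$, let $C(k,l)=\Pr[Y_i\le k,Y_j\le l]-L(s)L(t)$. If $k\ge l$, then $C(k,l)=0$. If $k\le l$, then, with $q=\phi^{l-k}$ and a fixed polynomial $\Psi$,*
$$C(k,l)=\theta\,u(s)u(t)\Big[1-q+\theta\,\Psi\big(L(s),L(t),q\big)+O(\theta^2)\Big].$$

**Lemma 3.3.** *(i) For $i\ne j$ and $k\ne l$,*
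$$\Pr[Y_i=k,Y_j=l]=\theta^2u(s)u(t)\,(1+O(\theta)).$$
*In particular, $\max_g\Pr[Y_j-Y_i=g]\le\theta/6+O(\theta^2)$.*

*(ii) Let $G:\mathbb R\to\mathbb R$ be smooth and odd, with $\|G\|_{C^3}\triangleq\max_{0\le p\le3}\|G^{(p)}\|_\infty<\infty$. Let $\delta=\theta(j-i)>0$ and $K_\delta(z)=(1-e^{-z})\,r(z-\delta)$. Then*
$$\mathbb E\,G(\theta(Y_j-Y_i))=(r*G)(\delta)-\theta\int_0^\infty K_\delta''(z)G(z)\,dz+O\big(\theta^2\|G\|_{C^3}\big).$$

Both proofs are in Appendix A. In (ii), the first term is the logistic blur. The second is an integral over a half-line, whose endpoint is the edge that we exploit.

## 4 Recoverability of Majorities

We prove two positive results. The first covers every noise level and every margin. The second has the optimal dependence on the noise.

**Theorem 4.1.** *There is a nondecreasing function $C_0:(0,1)\to\mathbb R$ such that, for all $\phi$ and $m$, some weighted majority decoder has $\|B\|_\infty\le C_0(\phi)$ and*
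$$\mathbb E\,\widehat M_{xy}=M_{xy}(\boldsymbol\sigma^\star)$$
*for all true profiles and all pairs. It estimates all margins to within less than $\epsilon$ with probability at least $1-m^2\exp(-n\epsilon^2/(2C_0(\phi)^2))$.*

**Theorem 4.2.** *Fix $\epsilon\in(0,1)$.*

*(i) For all $\lambda\ge\lambda_0(\epsilon)$ and all $m,n$, there is a weighted majority decoder that, on every true profile, correctly orders all pairs of margin at least $\epsilon$ with probability at least*
$$1-m^2\exp\Big(-\frac{n\epsilon^2}{7\lambda^2\ln\lambda}\Big).$$

*(ii) If $\lambda\to\infty$ and $n/(3\lambda^2\ln\lambda)\to\rho\in(0,\infty)$, then $\operatorname{err}_\epsilon\le\Phi(-\epsilon\sqrt\rho)+o(1)$, uniformly in $m$. This bound is attained by weighted majority decoders.*

On an $\epsilon$-decisive profile, these decoders therefore reproduce the output of every PMC rule on the true preferences. This is consistent with the negative result of Kahng et al., because the decoders are not themselves PMC.

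Theorem 4.1 rests on the following lemma, proved in Appendix B.

**Lemma 4.3.** *The matrix $T(d,g)=\Pr[Y_d-Y_0=g]$, indexed by nonzero integers, is symmetric and stochastic. As an operator on $\ell^2$, it satisfies $T\succeq c(\phi)I$, where $c$ is positive and nonincreasing.*

*Proof of Theorem 4.1.* Let $D=\operatorname{sgn}-T\operatorname{sgn}$. By (1), $|D(d)|\le4\phi^{\lfloor|d|/2\rfloor}$, so $D\in\ell^2$. Put $F=\operatorname{sgn}+T^{-1}D$ and $F(0)=0$. Then
$$TF=\operatorname{sgn},\qquad\|F\|_\infty\le1+\|D\|_2/c(\phi).$$
Stationarity gives $T(-d,-g)=T(d,g)$, so $F$ is odd. It also gives $\mathbb E\,F(Y_j-Y_i)=(TF)(j-i)=\operatorname{sgn}(j-i)$. Now apply Lemma 3.1(i), Hoeffding's inequality and a union bound. $\square$

For Theorem 4.2 we allow a small bias and optimize the variance.

**Lemma 4.4.** *Fix $\gamma>0$. For all sufficiently large $\lambda$, there is an odd $F$ with $\|F\|_\infty=O_\gamma(\lambda\ln\lambda)$ such that, for all $i\ne j$,*
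$$|\mathbb E\,F(Y_j-Y_i)-\operatorname{sgn}(j-i)|\le2\gamma,\qquad\mathbb E\,F(Y_j-Y_i)^2\le3(1+\gamma)^3\lambda^2\ln\lambda.$$

*Proof.* We take $F(g)=G_1(\theta g)+G_0(\theta g)$, where $G_1$ detects the edge and $G_0$ is a smooth correction. By oddness we may assume $\delta=\theta(j-i)>0$. All estimates are uniform in $\delta$.

Choose a smooth function $a$, compactly supported in $(1,\infty)$, with $\int a(\xi)\,d\xi/\xi=1$ and $\int a^2\le1+\gamma$. A normalized $L^2$ approximation of $1/\xi$ will do. The odd Schwartz function $h(z)=\int a(\xi)\sin(\xi z)\,d\xi$ satisfies
$$\int_0^\infty h=1,\qquad\int_{\mathbb R}h^2=\pi\int a^2\le\pi(1+\gamma).$$
Set
$$\Lambda=\frac{(1+\gamma)\ln\lambda}{2\pi},\qquad G_1(z)=6\lambda\Lambda\,h(\Lambda z).$$

Consider the three terms in Lemma 3.3(ii). All frequencies of $G_1$ exceed $\Lambda$, and $\widehat r=\widehat u^{\,2}$, so the first term is $O(\lambda\Lambda^3e^{-2\pi\Lambda})=o(1)$. The error term is $O(\theta\Lambda^4)=o(1)$. Since $K_\delta'''$ is uniformly bounded on $[0,\infty)$, the middle term is
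$$-6\int_0^\infty K_\delta''(z/\Lambda)\,h(z)\,dz=-6K_\delta''(0)+O(1/\Lambda).$$
Therefore
$$\mathbb E\,G_1(\theta(Y_j-Y_i))=6r(\delta)+12r'(\delta)+o(1).\tag{2}$$

What remains to be estimated is the odd function
$$\psi(z)=\operatorname{sgn}(z)\big(1-6r(|z|)-12r'(|z|)\big).$$
It is *continuous*, because $r(0)=1/6$ and $r'(0)=0$. The function $\psi-r*\tanh$ is thus odd and continuous, and it vanishes at infinity. So it is uniformly within $\gamma$ of a real odd function $\psi_0$ whose Fourier transform is smooth and compactly supported.

Let $G_0$ be $\tanh$ plus the inverse Fourier transform of $\widehat\psi_0/\widehat r$. Then $G_0$ is odd, has finite $C^3$ norm, does not depend on $\lambda$, and satisfies $\|r*G_0-\psi\|_\infty\le\gamma$. By Lemma 3.3(ii),
$$|\mathbb E\,G_0(\theta(Y_j-Y_i))-\psi(\delta)|\le\gamma+O(\theta).$$
Together with (2), this bounds the bias.

Finally, Lemma 3.3(i) and a Riemann sum give
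$$\mathbb E\,G_1(\theta(Y_j-Y_i))^2\le(6+o(1))\lambda^2\Lambda^2\,\theta\sum_gh(\Lambda\theta g)^2\le(6+o(1))\,\pi(1+\gamma)\lambda^2\Lambda.$$
The right side is $(3+o(1))(1+\gamma)^2\lambda^2\ln\lambda$. Adding the bounded function $G_0$ changes only the $o(1)$ term. $\square$

*Proof of Theorem 4.2.* Take $\gamma<\epsilon/2$, and apply Lemma 3.1(i) to the function of Lemma 4.4. Suppose $M_{xy}(\boldsymbol\sigma^\star)\ge\epsilon$. Then $n\widehat M_{xy}$ is a sum of independent terms of size $O(\lambda\ln\lambda)$. Its mean is at least $(\epsilon-2\gamma)n$, and its variance is
$$V\le3(1+\gamma)^3n\lambda^2\ln\lambda.$$
By Bernstein's inequality,
$$\Pr[\widehat M_{xy}\le0]\le\exp\Big(-\frac{n(\epsilon-2\gamma)^2}{6(1+\gamma)^3\lambda^2\ln\lambda+O(\lambda\ln\lambda)}\Big).$$
A small enough $\gamma$ and a union bound give (i).

For (ii), pass to a subsequence on which $V/n^2$ converges. If the limit is zero, the error probability vanishes by Chebyshev's inequality. Otherwise the summands are $o(\sqrt V)$, and the central limit theorem bounds the error probability by
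$$\Phi\Big(-(\epsilon-2\gamma)\sqrt{\rho/(1+\gamma)^3}\Big)+o(1).$$
Let $\gamma\to0$. $\square$

## 5 Non-Recoverability with Fewer Voters

A general decoder can examine whole rankings and combine them nonlinearly. We show that this does not help.

**Theorem 5.1.** *Fix $\epsilon\in(0,1)$. If $\lambda\to\infty$, $m\ge64\lambda\ln\lambda$ and $n/(3\lambda^2\ln\lambda)\to\rho\in(0,\infty)$, then*
$$\operatorname{err}_\epsilon\to\Phi(-\epsilon\sqrt\rho).$$

**Theorem 5.2.** *Fix $\epsilon\in(0,1/3)$. Suppose that $\lambda\to\infty$, $m\ge\lambda^2$, $n/\ln m\to\infty$ and*
$$n\le\frac{\lambda^2\ln\lambda\,\ln m}{52\,\epsilon^2}.$$
*Then, for every decoder, there is an $\epsilon$-decisive profile on which it finds the majority ranking with probability $o(1)$.*

By Theorem 4.2(i), $15\epsilon^{-2}\lambda^2\ln\lambda\ln m$ voters suffice with high probability, so Theorem 5.2 is tight up to an absolute constant. Note also that Theorem 5.1 holds for every $\epsilon<1$. The factor $\ln\lambda$ is needed even when 99% of the voters agree on the pair.

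Both theorems follow from one construction, given in Appendix C. Almost all of its voters rank $x$ and $y$ next to each other. The few others cancel the low frequencies of the resulting signal.

**Lemma 5.3.** *Fix $\epsilon,\gamma\in(0,1)$. Let $\lambda\to\infty$ and $m\ge64\lambda\ln\lambda$. There are distributions $\mathcal D_\pm$ over rankings, a distribution $P$ and a function $\zeta$ on $\mathbb Z^2$, and a randomized map $\mathcal R$ from $\mathbb Z^2$ to rankings, with the following properties.*

*(i) Under $\mathcal D_\pm$, the expected margin of $x$ over $y$ is $\pm\epsilon+o(1)$. The expected margins of all other pairs are uniformly $o(1)$.*

*(ii) The prediction for a voter drawn from $\mathcal D_\pm$ is within total variation distance $O(\lambda e^{-m/(16\lambda)})$ of $\mathcal R$ applied to a sample from $(1\pm\zeta)P$.*

*(iii) We have $\mathbb E_P\zeta=0$, $\|\zeta\|_\infty=o(1)$ and*
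$$\mathbb E_P\zeta^2\le\frac{\epsilon^2+o(1)}{3(1-\gamma)\lambda^2\ln\lambda}.$$

*Proof of Theorem 5.1.* The upper bound is Theorem 4.2(ii). For the lower bound, apply Lemma 5.3 with some $\epsilon'\in(\epsilon,1)$. Choose a uniform sign, and draw the voters independently from the corresponding $\mathcal D_\pm$. With probability $1-o(1)$, their margin has that sign and magnitude at least $\epsilon$.

The approximation in (ii) costs $O(n\lambda^{-3})=o(1)$ in total. So $\operatorname{err}_\epsilon$ is at least the Bayes error of testing $(1+\zeta)P$ against $(1-\zeta)P$ from $n$ samples, minus $o(1)$.

Pass to a subsequence on which $n\mathbb E_P\zeta^2\to\varsigma^2$, where $0\le\varsigma\le\epsilon'\sqrt{\rho/(1-\gamma)}$. One sample contributes
$$\ln\frac{1+\zeta}{1-\zeta}=2\zeta+O(|\zeta|^3)$$
to the log-likelihood ratio. Under $(1\pm\zeta)P$, this contribution is uniformly $o(1)$, with mean $(\pm2+o(1))\mathbb E_P\zeta^2$ and variance $(4+o(1))\mathbb E_P\zeta^2$. The log-likelihood ratio therefore converges in law to $N(\pm2\varsigma^2,4\varsigma^2)$, and the Bayes error tends to $\Phi(-\varsigma)$. Let $\epsilon'\to\epsilon$ and $\gamma\to0$. $\square$

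*Proof of Theorem 5.2.* Form $R=\lfloor m/b\rfloor$ blocks of $b=\lceil64\lambda\ln m\rceil$ alternatives each. For large $\lambda$ we have $R\ge m^{1/3}$. All voters rank the blocks in the same order, followed by any leftover alternatives in a fixed order. Each block has a special pair and an independent uniform sign.

Each voter is independently of one of two equally likely types.

- A *reference* voter puts the special pair at the top of each block, in a uniformly random order, and ranks the rest of the block in a fixed order.
- A *test* voter orders each block independently according to $\mathcal D_\pm$, using that block's sign. Here Lemma 5.3 is applied with $b$ alternatives, margin $3\epsilon$ and $\gamma=1/2$.

The expected margins are $\pm3\epsilon/2+o(1)$ for special pairs, $1/2+o(1)$ for other pairs within a block, and 1 for all remaining pairs. They agree with a single ranking. By Hoeffding's inequality and $n/\ln m\to\infty$, with probability $1-o(1)$ the profile is $\epsilon$-decisive and its majority ranking reveals all $R$ signs.

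Give the decoder the voters' types. The reference voters carry no information about the signs. By Lemma 2.1, the test voters provide $R$ independent experiments, one per sign, each with at most $n$ samples.

The Hellinger affinity of $(1+\zeta)P$ and $(1-\zeta)P$ is $\mathbb E_P\sqrt{1-\zeta^2}\ge1-\mathbb E_P\zeta^2$, where $\mathbb E_P\zeta^2\le(6+o(1))\epsilon^2/(\lambda^2\ln\lambda)$. Affinity is multiplicative, and the Bayes error is at least a quarter of its square. So each experiment has Bayes error at least
$$\tfrac14(1-\mathbb E_P\zeta^2)^{2n}-O(n\lambda m^{-4})\ge\tfrac14\exp\Big(-\frac{13n\epsilon^2}{\lambda^2\ln\lambda}\Big)-o(1/m)\ge\tfrac15m^{-1/4}.$$
The probability of guessing all signs is at most $(1-m^{-1/4}/5)^R=o(1)$. $\square$

## 6 Non-Recoverability under Random Utilities

In a *random utility model of scale $\lambda$*, the alternative in true position $i$ receives the score $i/\lambda+X_i$, where the $X_i$ are independent with density $f$. The prediction sorts the alternatives by increasing score.

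Call $f$ *regular* if, for some $z_0>0$, it extends analytically to a neighborhood of the strip $|\operatorname{Im}z|\le z_0$, and $f^*(t)\triangleq\sup_{|z|\le z_0}|f(t+z)|$ is integrable. The Gaussian (Thurstone), Gumbel (Plackett–Luce) and logistic densities are regular.

**Theorem 6.1.** *For every regular $f$ and $\epsilon\in(0,1)$, there is $c>0$ with the following property. If $\lambda\to\infty$, $m\ge\lambda$, $n\to\infty$ and $n\le e^{c\lambda}$, then $\operatorname{err}_\epsilon\to1/2$ under the random utility model.*

The proof is in Appendix D. To compare the models, sum Lemma 3.3(i) over $k<l$. The Mallows model correctly orders a pair at true distance $d$ with probability
$$\int_{-\infty}^{d/\lambda}r+O(1/\lambda).$$
The logistic model does so with probability exactly $\int_{-\infty}^{d/\lambda}r$. The two are almost equally accurate at every distance, yet one needs about $\lambda^2\ln\lambda$ voters and the other exponentially many.

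## 7 Discussion

In the model of Kahng et al., prediction errors need not force a community to give up majority rule. Its majorities can be recovered by changing how the virtual ballots are counted. Theorem 4.1 also accommodates voters with different known values of $\phi$, since each ballot can be given its own matrix.

Theorem 6.1 shows how much this conclusion depends on the model. Matching pairwise accuracies up to $O(1/\lambda)$ does not determine whether majorities are recoverable. A designer would also need to check how the predictor orders alternatives that it places close together.

Our sharp bounds treat $\epsilon$ as fixed while $\lambda$ grows. We leave open the optimal rate when $\epsilon$ shrinks with $\lambda$, and the cost of not knowing $\phi$.

# Appendix

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.2

If $k\ge l$, apply (c′) at level $k$. The event $Y_j\le l$ is determined by the indicators at sites $h\ge j$ and the independent geometric choices. It is therefore independent of the indicator at $i$, and $C(k,l)=0$. For $k=l$ this also agrees with the second formula, since the polynomial $\Psi$ below vanishes at $q=1$.

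Now let $k<l$, and apply (c′) at level $l$, with $\eta_h=\mathbf 1[Y_h\le l]$. As values are assigned from right to left, let $c$ be the number of unused values in $(k,l]$. The next site with $\eta_h=1$ takes a value at most $k$ with probability $\phi^c$. So $c$ is a Markov chain started at $l-k$, with transition operator
$$(Uf)(c)=\phi^cf(c)+(1-\phi^c)f(c-1).$$
For $p\ge0$, define
$$\chi_p(c)=\phi^{c-p}\prod_{h=0}^{p-1}(1-\phi^{c-h}).$$
These functions are nonnegative on integers $c\ge0$. We have $(1-\phi^c)\chi_p(c-1)=\chi_{p+1}(c)$ and $(\phi^p-\phi^c)\chi_p(c)=\phi^{p+1}\chi_{p+1}(c)$. Hence
$$U\chi_p=\phi^p\chi_p+(1-\phi^{p+1})\chi_{p+1}.\tag{3}$$

Let $N=\sum_{h>i}\eta_h$, which is almost surely finite, and set
$$a_p=\mathbb E\eta_i\cdot\mathbb E\big[(U^N\chi_p)(l-k)\big],\qquad b_p=\mathbb E\eta_i\cdot\mathbb E\big[(U^{N-\eta_j}\chi_p)(l-k)\big].$$
Note that $\Pr[Y_i\le k\mid\eta]=\eta_i\,(U^N\chi_0)(l-k)$. The quantity $C(k,l)$ is the covariance of this with $\eta_j$, whose variance is $u(t)$. Since $(U-I)\chi_0=(1-\phi)\chi_1$,
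$$C(k,l)=(1-\phi)\,u(t)\,b_1.\tag{4}$$

We first compute $a_p$ as a function of $z=\phi^{k-i}=e^{-s}$, with $k,l$ fixed. We have $\mathbb E\eta_i=1/(1+zq)$ and $a_0=\Pr[Y_i\le k]=1/(1+z)$. Replacing $i$ by $i-1$ replaces $z$ by $z\phi$ and adds $\eta_i$ to $N$. By (3),
$$(1+z\phi q)\,a_p(z\phi)=(zq+\phi^p)\,a_p(z)+(1-\phi^{p+1})\,a_{p+1}(z).$$
Induction on $p$ gives
$$a_p=\frac1{1+z}\prod_{h=1}^p\frac{z(\phi^{h-1}-q)}{1+z\phi^h}.$$
Indeed, this formula gives $a_p(z\phi)/a_p(z)=\phi^p(1+z)/(1+z\phi^{p+1})$, and the inductive step is the identity
$$\phi^p(1+z)(1+z\phi q)-(zq+\phi^p)(1+z\phi^{p+1})=z(\phi^p-q)(1-\phi^{p+1}).$$
Writing $\bar L=1-L(s)$, we obtain
$$a_1=u(s)(1-q)\big(1+\theta\bar L+O(\theta^2)\big),\qquad a_2=u(s)\big((1-q)^2\bar L+O(\theta)\big),\qquad a_3=O(u(s)).$$

Next, averaging over $\eta_j$ and using (3) gives
$$a_p=\big(1-L(t)(1-\phi^p)\big)b_p+L(t)(1-\phi^{p+1})b_{p+1}.$$
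All terms are nonnegative, so $0\le b_p\le\phi^{-p}a_p=O(u(s))$ for $p=1,2,3$. The case $p=2$ now gives $b_2=a_2+O(\theta u(s))$, and the case $p=1$ gives
$$b_1=(1+\theta L(t))\,a_1-2\theta L(t)\,a_2+O(\theta^2u(s)).$$
Substituting into (4) proves the lemma, with
$$\Psi=(1-q)\big[\bar L+L(t)-\tfrac12-2(1-q)\bar L\,L(t)\big].\qquad\square$$

### A.2 Proof of Lemma 3.3

By symmetry, assume $i<j$. Then
$$\Pr[Y_i=k,Y_j=l]=\big(L(s)-L(s-\theta)\big)\big(L(t)-L(t-\theta)\big)+\nabla C(k,l),\tag{5}$$
where $\nabla C(k,l)=C(k,l)-C(k-1,l)-C(k,l-1)+C(k-1,l-1)$.

(i) If $k>l$, all four terms of $\nabla C$ vanish. If $k<l$, the expansion of Lemma 3.2 applies to all four, and its remainders contribute $O(\theta^3u(s)u(t))$. Regard the explicit part of the expansion as a function of two real variables on $[k-1,k]\times[l-1,l]$. There $q\le1$, and each derivative gains a factor $O(\theta)$. So its mixed difference is also $O(\theta^3u(s)u(t))$. The first term of (5) is $\theta^2u(s)u(t)(1+O(\theta))$, which proves the formula.

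The bound on $\Pr[Y_j-Y_i=g]$ follows from Cauchy–Schwarz and $\theta\sum_ku(\theta k)^2=1/6+O(\theta)$.

(ii) Multiply (5) by $G(\theta(l-k))=G(\delta+t-s)$ and sum over all $k,l$. We have $L(s)-L(s-\theta)=\theta u(s-\theta/2)(1+O(\theta^2))$. By the midpoint rule, the first term contributes
$$\iint u(s)u(t)G(\delta+t-s)\,ds\,dt+O(\theta^2\|G\|_{C^3}),$$
and this integral is $(r*G)(\delta)$.

By summation by parts, the second term contributes
$$-\theta^2\sum_{k,l}C(k,l)\Big(G''(\theta(l-k))+O(\theta\|G\|_{C^3})\Big).$$
Lemma 3.2 gives $C(k,l)=\theta u(s)u(t)\big[(1-e^{-(\delta+t-s)})_++O(\theta)\big]$ for all $k,l$. The function $(1-e^{-z})_+$ is bounded and Lipschitz, so replacing the sum by an integral yields
$$-\theta\int_0^\infty K_\delta(z)G''(z)\,dz+O(\theta^2\|G\|_{C^3}).$$
Integrate by parts twice, using $K_\delta(0)=G(0)=0$. $\square$

## B Proof of Lemma 4.3

Let $\pi$ be a Mallows permutation of $[m]$. By Lemma 3.1(ii) and stationarity,
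$$T(d,g)=\lim_{m\to\infty}\frac1m\sum_{i,j\in[m]:\ j-i=d}\Pr[\pi(j)-\pi(i)=g].\tag{6}$$
Since $\pi^{-1}$ has the law of $\pi$, the stochastic matrix $T$ is symmetric. It is thus a self-adjoint contraction of $\ell^2$.

Let $F$ be finitely supported, and put $f(\sigma)=F(\sigma^{-1}(y)-\sigma^{-1}(x))$. Let $Z_m=\prod_{h\le m}\frac{1-\phi^h}{1-\phi}$ be the Mallows normalizing constant. We claim that
$$\sum_{\sigma,\tau}f(\sigma)f(\tau)\,\phi^{d_{\rm KT}(\sigma,\tau)}\ge c(\phi)\,Z_m\sum_\sigma f(\sigma)^2.\tag{7}$$
Dividing by $m\,(m-2)!\,Z_m$ and using (6) gives $\langle F,TF\rangle\ge c(\phi)\|F\|_2^2$, which proves the lemma.

Draw a random graph on the alternatives, with each edge present independently with probability $1-\phi$. Write $\sigma\sim\tau$ if the two rankings orient every edge alike. Then $\Pr[\sigma\sim\tau]=\phi^{d_{\rm KT}(\sigma,\tau)}$. So the left side of (7) equals
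$$\mathbb E\sum_{\mathcal C}\Big(\sum_{\sigma\in\mathcal C}f(\sigma)\Big)^2,$$
where $\mathcal C$ ranges over the equivalence classes.

Call a class *rigid* if the positions of $x$ and $y$ are constant on it. Keeping only rigid classes gives the lower bound
$$\sum_\sigma f(\sigma)^2\sum_\tau\Pr[\sigma\sim\tau\text{ and their class is rigid}].$$

Fix $\sigma$. The alternatives $x,y$ cut the others into three possibly empty blocks, of sizes $m_1,m_2,m_3$. Keep only those $\tau$ obtained by permuting within blocks. Their weights $\phi^{d_{\rm KT}(\sigma,\tau)}$ sum to
$$Z_{m_1}Z_{m_2}Z_{m_3}\ge Z_m(1-\phi)^2\prod_{h\ge1}(1-\phi^h)^3.$$
After normalization, these weights make the three orders independent Mallows rankings.

Given $\tau$ and the event $\sigma\sim\tau$, the pairs on which $\sigma$ and $\tau$ agree are independently edges with probability $1-\phi$. Impose the following requirements:

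- The pair $\{x,y\}$ is an edge.
- Each alternative in the block just below $x$ is adjacent to $x$, or to a member of its block that is above it in both rankings.
- The analogous conditions hold for the blocks just above $x$, just below $y$ and just above $y$.

By induction along $\sigma$, directed paths then force each block onto its own side of $x$ and of $y$. So the class is rigid.

Consider the $p$-th alternative of the block just below $x$. The number of edges that could meet its requirement is its $\tau$-rank among the first $p$ members of the block. This equals $h$ with probability $\phi^{p-h}(1-\phi)/(1-\phi^p)$, the usual Mallows insertion probability. The sum of these probabilities over $p\ge h$ is at most $1/(1-\phi^h)$. The other three families of requirements are symmetric.

A requirement with $h$ candidate edges holds with probability $1-\phi^h$, and all requirements are increasing events. Apply Harris's inequality for each $\tau$, and then Jensen's inequality over $\tau$. All requirements hold with probability at least $(1-\phi)e^{-4S}$, where
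$$S=\sum_{h\ge1}\frac{-\ln(1-\phi^h)}{1-\phi^h}<\infty.$$
This proves (7) with $c(\phi)=(1-\phi)^3e^{-4S}\prod_{h\ge1}(1-\phi^h)^3$. $\square$

## C Proof of Lemma 5.3

Set
$$\Lambda=\frac{(1-\gamma)\ln\lambda}{2\pi},\qquad\mu=\lambda^{-\gamma/2},\qquad\omega(s)=e^{-|s|/2},\qquad\alpha=\frac{1-\phi}{1+\phi}\le\frac\theta2.$$
Let $P_{ij}$ be the law of $(Y_i,Y_j)$, and let $\nu=(P_{01}+P_{10})/2$. In this appendix $k\ne l$, $s=\theta k$ and $t=\theta l$. Property (a) and Lemma 3.3(i) give
$$\tfrac12(P_{01}-P_{10})(k,l)=\alpha\operatorname{sgn}(t-s)\,\nu(k,l),\qquad\nu(k,l)=\theta^2u(s)u(t)(1+O(\theta)).\tag{8}$$
We will cancel the following low-frequency part of the sign function, which is uniformly bounded:
$$\ell(z)=\frac2\pi\int_{1/\Lambda}^\Lambda\frac{\sin\xi z}\xi\,d\xi.$$

### Deconvolution

Let $\varphi$ be the centered normal density with standard deviation $\Lambda^{-2}$. For $0\le\xi\le\Lambda$, define $f_\xi$ by
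$$\widehat f_\xi(\tau)=\widehat\varphi(\tau)\,\frac{\widehat u(\tau-\xi)}{\widehat u(\tau)}.$$
On the strip $|\operatorname{Im}\tau|\le1/2$, the function $\widehat u$ is analytic and $|\widehat u(\tau)|=\Theta((1+|\tau|)e^{-\pi|\operatorname{Re}\tau|})$. The fraction is therefore $O(\Lambda e^{\pi\Lambda})$ there. Moving the contour of Fourier inversion to $\operatorname{Im}\tau=\pm1/2$ gives
$$|f_\xi|+|f_\xi'|=O(\Lambda^5e^{\pi\Lambda})\,\omega.$$
Also, since $|(\ln u)'|\le1$,
$$(f_\xi*u)(s)=\big(\varphi*(e^{\mathrm i\xi\cdot}u)\big)(s)=u(s)\big(e^{\mathrm i\xi s}+O(1/\Lambda)\big).$$

Define the real antisymmetric function
$$H(a,b)=\frac2\pi\int_{1/\Lambda}^\Lambda\operatorname{Im}\big[\overline{f_\xi(a)}f_\xi(b)\big]\frac{d\xi}\xi.$$
Since $e^{2\pi\Lambda}=\lambda^{1-\gamma}$, for large $\lambda$ we have
$$|H(a,b)|+|\nabla H(a,b)|\le\mu\lambda\,\omega(a)\omega(b).\tag{9}$$
Moreover,
$$\iint H(a,b)u(s-a)u(t-b)\,da\,db=u(s)u(t)\Big[\ell(t-s)+O\Big(\frac{\ln\Lambda}\Lambda\Big)\Big].\tag{10}$$

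### Two Distributions over Pairs of Positions

For $i\ne j$, put
$$w_{ij}=\alpha\theta^2H(\theta i,\theta j),\qquad\bar w_{ij}=\mu\theta^2\omega(\theta i)\omega(\theta j).$$
Then $w$ is antisymmetric, $|w|\le\bar w$, and $\mu'\triangleq\sum\bar w_{ij}=O(\mu)$. Writing $\mathbf 1_{ij}$ for a point mass, define
$$\Pi_\pm=(1-\mu')\frac{\mathbf 1_{01}+\mathbf 1_{10}}2+\bar w\ \pm\ \epsilon(1-\mu')\Big(\frac{\mathbf 1_{01}-\mathbf 1_{10}}2-w\Big).$$
These are probability distributions, and under them $\mathbb E\operatorname{sgn}(j-i)=\pm\epsilon+O(\mu)$.

If $(i,j)\sim\Pi_\pm$ independently of $Y$, then $(Y_i,Y_j)$ has law $P\pm\epsilon(1-\mu')\Delta$, where
$$P=(1-\mu')\nu+\sum\bar w_{ij}P_{ij},\qquad\Delta=\tfrac12(P_{01}-P_{10})-\sum w_{ij}P_{ij}.$$
Let $\zeta=\epsilon(1-\mu')\Delta/P$ off the diagonal, and $\zeta=0$ on it. Then $\mathbb E_P\zeta=0$.

### The Information Bound

Apply Lemma 3.3(i) to each $P_{ij}$ in $\sum w_{ij}P_{ij}$, and replace the resulting sum by the integral in (10). The omitted diagonal terms vanish, since $H(a,a)=0$. By (9) and $\omega*u=\Theta(\omega)$, each of these two steps incurs an error $O(\mu\theta^3\omega(s)\omega(t))$. Together with (8), this gives
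$$\Delta(k,l)=\alpha\,\nu(k,l)\Big[(\operatorname{sgn}-\ell)(t-s)+O\Big(\frac{\ln\Lambda}\Lambda\Big)\Big]+O\big(\mu\theta^3\omega(s)\omega(t)\big).$$

We have $P\ge(1-\mu')\nu$. Lemma 3.3(i) also gives $P(k,l)=\Omega(\mu\theta^2\omega(s)\omega(t))$. Use the first bound for the first term of $\Delta$, and the second bound for the second term. We obtain $\|\zeta\|_\infty=O(\theta)$ and
$$\|\zeta\|_{L^2(P)}\le\frac{\epsilon\theta}2\Big(\big\|(\operatorname{sgn}-\ell)(t-s)\big\|_{L^2(\nu)}+O\Big(\frac{\ln\Lambda}\Lambda+\sqrt\mu\Big)\Big).\tag{11}$$

Let $h_0(z)=\frac2\pi\int_1^\infty\frac{\sin\xi z}\xi\,d\xi$. This function is bounded, continuous away from zero, and $O(1/|z|)$. By Plancherel's theorem, $\int_{\mathbb R}h_0^2=4/\pi$. Furthermore,
$$(\operatorname{sgn}-\ell)(z)=h_0(\Lambda z)+O(|z|/\Lambda).$$
By (8), the last term has $L^2(\nu)$ norm $O(1/\Lambda)$. By Lemma 3.3(i),
$$\mathbb E_\nu\,h_0(\Lambda(t-s))^2\le\Big(\frac16+o(1)\Big)\theta\sum_gh_0(\Lambda\theta g)^2=\frac{2+o(1)}{3\pi\Lambda}.$$
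Substituting into (11) proves (iii):
$$\mathbb E_P\zeta^2\le\frac{(\epsilon^2+o(1))\theta^2}{6\pi\Lambda}=\frac{\epsilon^2+o(1)}{3(1-\gamma)\lambda^2\ln\lambda}.$$

### Putting It All Together

Let $c=\lfloor m/2\rfloor$. To sample from $\mathcal D_\pm$, draw $(i,j)\sim\Pi_\pm$ and, independently, $Q$. If $|i|,|j|,|Q|\le m/8$, put $x$ in position $c+i-Q$, put $y$ in position $c+j-Q$, and order the other alternatives uniformly at random. Otherwise, use an arbitrary ranking.

If $|Q|>m/8$, the random set that defines $Q$ differs from $\mathbb Z_{\le0}$ at a site of absolute value at least $m/8-1$. This has probability $O(\lambda e^{-m/(8\lambda)})$. Adding the tails of $\bar w$, the exceptional case has probability $O(\lambda e^{-m/(16\lambda)})=o(1)$.

Each of $|i|,|j|,|Q|$ has expectation $O(\lambda)=o(m)$. So $x$ and $y$ each precede any given third alternative with probability $1/2+o(1)$. The remaining alternatives are exchangeable outside the exceptional case. This proves (i).

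By Lemma 3.1(ii), up to total variation distance $O(\lambda e^{-m/(16\lambda)})$, the predicted positions of $x,y$ are $(W_{c+i-Q},W_{c+j-Q})$. By stationarity, this pair has the law of
$$(c+W_i-Q,\ c+W_j-Q)=(c+Y_i,\ c+Y_j).$$
Outside the exceptional case, the other alternatives are uniformly ordered in the prediction, given the positions of $x$ and $y$.

Let $\mathcal R(k,l)$ place $x,y$ in positions $c+k,c+l$ and order the rest uniformly, returning an arbitrary ranking if these are not valid positions. This proves (ii). $\square$

## D Proof of Theorem 6.1

Put $x$ in position $\lfloor m/2\rfloor$, and renumber positions so that this is position 0. Let $z_1\le\min(z_0/2,1/3)$ be a small positive constant that depends only on $f$, and let $I=\{j\in\mathbb Z:0<|j|\le z_1\lambda\}$. We put $y$ in a random position $j\in I$, and order the other alternatives uniformly at random.

### Matching Moments

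For an integer $K\ge2$, let $J=\lfloor z_1\lambda/(2K)\rfloor$ and
$$p(z)=(z^2-1)\prod_{h=1}^J\Big(1-\frac{z^2}{(2h-1)^2K^2}\Big).$$
The $2J+2$ roots of $p$ lie in $I$. Give each root $j$ the weight $w_j=1/p'(j)$. These weights are odd in $j$, and by Lagrange interpolation they annihilate every polynomial of degree at most $2J$. Also, $w_1\ge1/2$.

The product over all $h\ge1$ is $\cos(\pi z/2K)$, and the omitted factors lie in $(0,1]$ at the roots of $p$. So at every root $j\ne\pm1$,
$$|p'(j)|\ge(j^2-1)\frac{\pi}{2K}.$$
It follows that $\sum_{|j|>1}|w_j|=O(1/K)$.

Let $\Pi_+$ and $\Pi_-$ be the normalized positive and negative parts of $w$. They have the same moments up to order $2J$, and $\Pi_\pm$ gives mass $1-O(1/K)$ to $\pm1$. Fix $K$ so that the resulting expected margins exceed $(1+\epsilon)/2$ in magnitude. Then $J=\Omega(\lambda)$.

### Indistinguishability

Let $s,t$ be the scores of $x,y$. Let $N_1$ and $N_2$ count the positions in $I\setminus\{j\}$ whose scores are below $s$ and below $t$, respectively. The prediction can be simulated from $(s,t,N_1,N_2)$ without knowing $j$. To do so, sample the scores at positions outside $I\cup\{0\}$, compute the ranks of $x$ and $y$, and order the rest uniformly.

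The density of $(s,t,N_1,N_2)$, Fourier transformed in $(N_1,N_2)$ at frequencies $(\tau_1,\tau_2)$, is
$$f(s)f(t-\theta j)\prod_{h\in I\setminus\{j\}}\Gamma(\theta h),\tag{12}$$
where, for $X$ with density $f$,
$$\Gamma(z)=\mathbb E\exp\big(\mathrm i\tau_1\mathbf 1[z+X<s]+\mathrm i\tau_2\mathbf 1[z+X<t]\big).$$

If $\mathcal F$ is the distribution function of $X$, then $\Gamma(z)=1+c_1\mathcal F(s-z)+c_2\mathcal F(t-z)$ with $|c_1|,|c_2|\le2$. By regularity, $\mathcal F$ extends analytically to the strip and is bounded there by $\int f^*$. By Cauchy's estimate, we can choose $z_1$ so that $|\Gamma(z)-\Gamma(0)|\le0.1$ on the disc $|z|\le2z_1$, for all $s,t,\tau_1,\tau_2$.

We now compare the averages of (12) under $\Pi_+$ and $\Pi_-$.

- If $|\Gamma(0)|\le1/2$, each average has modulus at most $f(s)f^*(t)\,0.6^{|I|-1}$.
- Otherwise, factor out $f(s)\prod_{h\in I}\Gamma(\theta h)$, which has modulus at most $f(s)$. What remains is $f(t-z)/\Gamma(z)$, evaluated at $z=\theta j$. This function is analytic and bounded by $2.5f^*(t)$ on $|z|\le2z_1$. On $|z|\le z_1$, it is within $2.5f^*(t)4^{-J}$ of its Taylor polynomial of degree $2J$, whose two averages coincide.

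In both cases the averages differ by $O(f(s)f^*(t)e^{-2c\lambda})$, for some $c=c(f,\epsilon)>0$. Invert the Fourier transform, sum over the at most $\lambda^2$ values of $(N_1,N_2)$, and integrate over $s,t$. The two laws of a prediction are at total variation distance $O(\lambda^2e^{-2c\lambda})$.

Finally, choose a uniform sign and draw $n\le e^{c\lambda}$ voters independently, using the corresponding $\Pi_\pm$. Since $n\to\infty$, with probability $1-o(1)$ the true margin has that sign and magnitude at least $\epsilon$. The two laws of the predicted profile are at total variation distance $o(1)$, so every decoder errs with probability at least $1/2-o(1)$. A fair coin attains error $1/2$. $\square$
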